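\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\begin{document}

\title{Secure Capacity of Multi-Beam 1-2-1 Networks: Exact Above a Connectivity Threshold, Undecidable Just Below It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers acyclic 1-2-1 networks with unit capacity links, $M$ beams at the source and at the destination, randomness at the source only, and an eavesdropper on any $K$ links. For arbitrary topologies, the secure capacity was known only for $M=1$. First, the general lower and upper bounds are tightened by means of cuts that contain both relays and links. Then, the new bounds are shown to meet whenever no $M-1$ relays and $K-1$ links together separate the source from the destination. This gives a capacity formula that can be evaluated in polynomial time. Finally, the condition is shown to be sharp. If $K-1$ is replaced by $K-2$, then for every fixed $M\ge 2$, with $K$ part of the input, it is undecidable whether the secure capacity reaches a given rational rate.
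\end{abstract}

\section{Introduction}
Millimeter wave nodes communicate through narrow beams, and a link works only while its two ends point at each other. The 1-2-1 model~\cite{gaussian} keeps this feature and discards the other details of the physical layer. A relay may have many neighbors, but in each time slot it listens to one of them and talks to one of them.

Agarwal, Ezzeldin, Cardone and Fragouli~\cite{agarwal} asked how fast a secret can cross such a network. In their setting the links have unit capacity, the source and the destination have $M$ beams each, and an eavesdropper, Eve, observes $K$ links. Let $H_e$ and $H_v$ be the largest numbers of edge disjoint and vertex disjoint paths from the source to the destination. For $K\le H_e$, they bounded the secure capacity $C$ by
\begin{equation}
\begin{aligned}
C&\ge \min(M,H_v)\left(1-K/H_v\right),\\
C&\le \min(M,H_e)\left(1-K/H_e\right),
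\end{aligned}\label{eq:old}
\end{equation}
and they proved that $C=1-K/H_e$ when $M=1$.

With two beams, $H_e$ and $H_v$ no longer suffice. Examples 1 and 2 of~\cite{agarwal} both have $H_e=4$, $H_v=2$, $M=2$ and $K=1$, yet their capacities are $3/2$ and $1$. The beam constraints act on relays while Eve acts on links, so the relevant cuts contain both. We write $\kappa_a$ for the least number of links that, together with at most $a$ relays, separate the source from the destination. Thus $\kappa_0=H_e$, and the two examples have $\kappa_1=2$ and $\kappa_1=1$.

\noindent{\bf Main Contributions.}
All results are for acyclic networks with unit capacity links, a schedule fixed in advance, and randomness at the source only.

(a) We derive lower and upper bounds that imply~\eqref{eq:old}. They meet on every network with $\kappa_{M-1}\ge K$, whatever its topology, and give
\begin{equation}
C=M-K\max_{0\le a<M}\frac{M-a}{\kappa_a}.\label{eq:main}
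\end{equation}
For $M=1$ this is the formula of~\cite{agarwal}. Among networks with $H_v\ge M$, we also find exactly those on which~\eqref{eq:main} holds.

(b) For every fixed $M\ge2$, with $K$ part of the input, we prove that no algorithm compares $C$ with a given rational number on all networks with $\kappa_{M-1}=K-1$. For $M=2$ it is even undecidable whether the upper bound in~\eqref{eq:old} is tight.

\noindent{\bf Related Work.}
Later work on secrecy in 1-2-1 networks treats special topologies. Ezzeldin et al.~\cite{multilevel} improve the achievable rate on one class of networks. Milanian et al.~\cite{atomic} find the capacity of atomic networks, which consist of parallel branches with one bottleneck relay each, when $M\ge H_v$. Their result includes cases outside our condition. For arbitrary topologies we know of no published improvement of~\eqref{eq:old}.

In wireline networks with unit capacity links and source keys, the secure capacity is the min-cut minus $K$~\cite{cai}. The problem is NP-hard with unequal capacities~\cite{cui}, and as hard as multiple unicast when relays generate keys~\cite{huang}. Our reduction has neither of these resources.

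We use several existing ideas. Lemma~\ref{lem:entropic} adapts the entropic description of networks with colocated sources due to Chan and Grant~\cite{cg14}. The flow problem in our lower bound is a version, with relay capacities, of a parametric bound from network interdiction~\cite{bno}. The undecidability rests on Yashfe's theorem on almost entropic matroids~\cite{yashfe}, and our one-time pad gadgets follow~\cite{cg08,dz}. Heavily loaded links that must share traffic with other links also appear in hardness proofs for robust routing~\cite{matuschke}.

\noindent{\bf Paper Organization.}
Section~\ref{sec:model} gives the model and expresses $C$ through entropy functions. Section~\ref{sec:bounds} proves the bounds and~\eqref{eq:main}. Section~\ref{sec:hard} proves undecidability, and Section~\ref{sec:concl} lists what remains open.

\section{System Model and an Entropic Formula}\label{sec:model}
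\noindent\textbf{Notation.}
We write $[m]=\{1,\dots,m\}$ and $x_I=\{x_i: i\in I\}$. A set function $h$ is \emph{almost entropic} if it is a limit of joint entropy functions of random variables with finite alphabets. These functions form a closed convex cone~\cite{zy} and satisfy the Shannon inequalities. We put $h(Y|X)=h(X\cup Y)-h(X)$ and say that $X$ \emph{determines} $Y$ if $h(Y|X)=0$. Sets are \emph{independent} if $h$ is additive over them.

\smallskip
\noindent{\bf 1-2-1 Model.}
The network is a directed acyclic graph $G=(V,E)$ with a source $S$, a destination $D$, and relays. The links entering and leaving $v$ form the sets $\In(v)$ and $\Out(v)$, with $\In(S)=\Out(D)=\emptyset$. Every node is reachable from $S$. As in~\cite{agarwal}, we insert a relay in any direct link from $S$ to $D$, so every link touches a relay. Parallel links are allowed for convenience.

An active link carries one bit per slot. In each slot, a relay has at most one active incoming link and one active outgoing link, while $S$ and $D$ have at most $M$ active links each. The schedule is fixed in advance. Relays may store what they receive and apply any deterministic causal code. Only $S$ generates randomness.

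\smallskip
\noindent{\bf Adversary Model and Security.}
Eve observes a set $A\subseteq E$ with $|A|\le K$, where $K\ge1$. Let $T_A^n$ be the bits sent on $A$ in $n$ slots. The secure capacity $C$ is the supremum of the rates at which $D$ can decode a uniform message $W$ with vanishing error probability while $\max_A I(W;T_A^n)\to0$.

\smallskip
\noindent{\bf Entropic Formula.}
An almost entropic function $h$ on $E$ is \emph{admissible} if:
\begin{itemize}
\item $\sum_e h(e)\le 1$ over $\In(v)$ and over $\Out(v)$, for each relay $v$;
\item $\sum_e h(e)\le M$ over $\Out(S)$ and over $\In(D)$;
\item $\In(v)$ determines $\Out(v)$, for each relay $v$.
\end{itemize}
By induction in topological order, a link set determines $e$ if it meets every path that starts at $S$ and ends with $e$. In particular, $h(E)=h(\Out(S))\le M$.

\begin{lem}\label{lem:entropic}
For every network,
\begin{equation}
C=\max_{h\ \mathrm{admissible}}\ \min_{|A|\le K}h(\In(D)\,|\,A).\label{eq:entropic}
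\end{equation}
\end{lem}
The proof is in the Appendix. It also shows that $C$ does not change if zero error is required, or if a leakage of $o(n)$ bits is allowed.

\section{Mixed Cut Bounds for Arbitrary Networks}\label{sec:bounds}
A \emph{mixed cut} is a pair $(U,B)$ of a relay set and a link set whose deletion leaves no path from $S$ to $D$. Thus $\kappa_a$ is the least $|B|$ over mixed cuts with $|U|\le a$. A mixed cut meets each of $H_v$ vertex disjoint paths, so
\begin{equation}
a+\kappa_a\ge H_v.\label{eq:menger}
\end{equation}

\begin{thm}\label{thm:lower}
Let $F(\lambda)=\min\{M,\ \min_{0\le a<M}(a+\lambda\kappa_a)\}$. For every network and every $\lambda\in[0,1]$,
\[
C\ge F(\lambda)-K\lambda .
\]
\end{thm}
\begin{proof}
Give capacity $\lambda$ to each link and capacity $1$ to each relay. The maximum flow equals the minimum of $|U|+\lambda|B|$ over mixed cuts, so there is a flow of value $F(\lambda)$. Decompose it into paths $P$ with weights $f_P$, and let $h(X)$ be the total weight of the paths that meet $X$.

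The function $h$ is a nonnegative combination of entropy functions, each describing one fair bit copied along one path. It is therefore almost entropic, and the flow constraints make it admissible. For $|A|\le K$ we have $h(\In(D)|A)=F(\lambda)-h(A)\ge F(\lambda)-K\lambda$. Lemma~\ref{lem:entropic} completes the proof.
\end{proof}

By~\eqref{eq:menger}, the choice $\lambda=\min(M,H_v)/H_v$ already gives the lower bound in~\eqref{eq:old}. For the upper bound we need Han's inequality~\cite{han}, which is also~\cite[Lemma 1]{agarwal}. We include its equality case for later use.

\begin{lem}\label{lem:han}
Let $h$ be almost entropic and let $|B|=b>K$. Some $K$-subset $A$ of $B$ has $h(A)\ge Kh(B)/b$. If no $K$-subset exceeds this value, then $h(X)=|X|h(B)/b$ for all $X\subseteq B$.
\end{lem}
\begin{proof}
Order $B$ arbitrarily, and let $\delta_e$ be the conditional value of $e$ given its predecessors. Then $\sum_{e\in B}\delta_e=h(B)$ and $h(A)\ge\sum_{e\in A}\delta_e$. The $K$ largest increments give the first claim. Under the second hypothesis all increments equal $h(B)/b$, since $1\le K<b$. Now choose an order that begins with $X$.
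\end{proof}

\begin{thm}\label{thm:upper}
Let $0\le a<M$. If $\kappa_a\le K$, then $C\le a$. Otherwise,
\[
C\le a+\min(M-a,\kappa_a)\left(1-\frac{K}{\kappa_a}\right).
\]
\end{thm}
\begin{proof}
Let $h$ attain~\eqref{eq:entropic}, and take a mixed cut with $|U|\le a$ and $|B|=\kappa_a$. Let $X$ consist of $B$ and the links leaving $U$. Then $X$ determines $\In(D)$, so $C\le h(X)-h(A)$ for every $A\subseteq B$ with $|A|\le K$. With $t=h(B)\le\kappa_a$, we also have $h(X)\le\min(M,a+t)$.

If $\kappa_a\le K$, take $A=B$. Otherwise Lemma~\ref{lem:han} gives
\[
C\le\min(M,a+t)-Kt/\kappa_a .
\]
The right side increases until $t=M-a$ and then decreases. Its maximum over $[0,\kappa_a]$ is the stated bound.
\end{proof}

The case $a=0$ is the upper bound in~\eqref{eq:old}. We now combine the two theorems.

\begin{thm}\label{thm:exact}
Let $H_v\ge M$ and
\[
\lambda^*=\max_{0\le a<M}\frac{M-a}{\kappa_a}.
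\]
Then $C\ge M-K\lambda^*$, with equality if and only if some maximizing $a$ has $\kappa_a\ge K$. In particular, \eqref{eq:main} holds on every network with $\kappa_{M-1}\ge K$. Both $\lambda^*$ and the condition for equality can be evaluated in polynomial time.
\end{thm}
\begin{proof}
\textbf{Achievability:} By~\eqref{eq:menger}, $\kappa_a\ge M-a$, so $0<\lambda^*\le1$. Since $F(\lambda^*)=M$, Theorem~\ref{thm:lower} gives $C\ge M-K\lambda^*$. If every maximizer has $\kappa_a\le K-1$, then $F(\lambda^*-\delta)\ge M-(K-1)\delta$ for small $\delta>0$. In that case $C\ge M-K\lambda^*+\delta$.

\noindent\textbf{Outer Bound:} If a maximizer $a$ has $\kappa_a\ge K$, then Theorem~\ref{thm:upper} gives
\[
C\le a+(M-a)(1-K/\kappa_a)=M-K\lambda^* .
\]
When $\kappa_{M-1}\ge K$, Menger's theorem gives $H_v\ge M$, and every $a<M$ has $\kappa_a\ge K$.

Finally, $\lambda^*$ is the least link capacity that admits a flow of value $M$ with unit relay capacities. It is thus the value of a linear program of polynomial size, and so is $\max_{0\le\lambda\le1}(F(\lambda)-K\lambda)$. By the two cases above, equality holds exactly when the latter value is $M-K\lambda^*$.
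\end{proof}

\subsection{Discussion}
The condition $\kappa_{M-1}\ge K$, and hence~\eqref{eq:main}, holds in each of the following cases:
\begin{itemize}
\item $K=1$ and $H_v\ge M$, by~\eqref{eq:menger};
\item $H_v\ge M+K-1$, again by~\eqref{eq:menger};
\item $C>M-1$, by Theorem~\ref{thm:upper}. The formula thus applies whenever secrecy costs less than one of the $M$ beams.
\end{itemize}

\paragraph*{Example 1}
The two networks of~\cite{agarwal} mentioned in the Introduction have $(\kappa_0,\kappa_1)=(4,2)$ and $(4,1)$. Each needed its own argument there. For $M=2$ and $K=1$, formula~\eqref{eq:main} gives $3/2$ and $1$.

\paragraph*{Example 2}
Let $L=4K^2$. Take $L$ paths $S\to \alpha_i\to u\to \beta_i\to D$ through a common relay $u$, and add bypass links $\alpha_i\to\beta_i$ for $i\in[2K]$. Then $\kappa_0=L$, $\kappa_1=2K$ and $H_v=2K+1$. For $M=2$ we get $C=3/2$ for every $K$. As $K$ grows, the two bounds in~\eqref{eq:old} tend to $1$ and $2$.

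\section{Networks One Link Below the Threshold}\label{sec:hard}
For $M=1$, a network with $\kappa_{M-1}<K$ has zero capacity. For larger $M$, the first case outside the condition is already undecidable.

\begin{thm}\label{thm:hard}
Fix $M\ge2$. No algorithm, given $K\ge2$ and a network with $\kappa_{M-1}=K-1$, decides whether
\begin{equation}
C\ge M-\frac{2K}{2K-1}.\label{eq:target}
\end{equation}
This remains true without parallel links. For $M=2$ it remains true for networks with $H_e=2K-1$, on which~\eqref{eq:target} says that the upper bound in~\eqref{eq:old} is tight.
\end{thm}

We reduce from a problem with no eavesdropper. A \emph{coding problem} lists messages $x_1,\dots,x_k$ and then coded elements, each with a nonempty set of parents among the earlier elements. It also lists demands $(b,x)$, where $b$ is a coded element and $x$ is a message. A \emph{solution} is an almost entropic function $g$ on the elements such that:
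\begin{itemize}
\item the messages are independent and $g(x_i)=1$;
\item each coded element $y$ has $g(y)\le1$ and is determined by its parents;
\item $b$ determines $x$ for each demand $(b,x)$.
\end{itemize}
The problem is \emph{unicast} if each $x_i$ occurs in exactly one demand $(b_i,x_i)$. The next two lemmas are proved in the Appendix.

\begin{lem}\label{lem:pad}
Let $g$ be almost entropic with $g(x)=1$. Then $g$ has an almost entropic extension by two elements $w$ and $x\oplus w$, each of value $1$, such that $w$ is independent of the set of old elements and any two of $x$, $w$, $x\oplus w$ determine the third.
\end{lem}

\begin{lem}\label{lem:unicast}
No algorithm decides whether a unicast coding problem has a solution.
\end{lem}

The idea of the reduction is to give Eve two attacks that are both tight. Measure entropy in units of $1/(2K-1)$. Tapping $K$ links of a minimum cut forces each link of that cut to carry exactly two units. Tapping a special set $Z$ of $K-1$ links, plus one more link, limits every link to one unit given $Z$. Together these constraints force certain relays to cancel a message, which they can do only after decoding it.

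\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\textbf{Construction:}
Take a unicast coding problem with $k\ge1$ messages. Let $K\ge2k$ and $N=2K-1$. The \emph{core} network has two relays $u$ and $u'$, called hubs. There are $N$ links from $S$ to $u$, and a set $Z$ of $K-1$ links from $S$ to $u'$. For $i\in[k]$ and $l\in[N-2k]$, the core has the following named links.
\begin{center}
\begin{tabular}{ll}
\hline
Link & Origin\\
\hline
$x_i,\ s_i,\ p_l$ & leaves $u$\\
$q_i,\ r_l$ & leaves $u'$\\
each coded element $y$ & fed by the parents of $y$\\
$c_i$ & fed by $x_i,\ q_i$\\
$t_i$ & fed by $c_i,\ b_i,\ s_i$\\
$d_l$ & fed by $p_l,\ r_l$\\
\hline
\end{tabular}
\end{center}
Each named link ends at a relay of its own, its head. A link that is fed by others also starts at a relay of its own, which receives one \emph{connector} link from the head of each feeding link. Let $Q$ be the set of the $N$ links $c_i,t_i,d_l$. The head of each link in $Q$ has a connector to $D$. We write $E_0$ for the set of all core links.

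Outside the core we add $M-2$ further hubs, each with $N$ links from $S$ and $N$ links to $D$. The in-degrees and out-degrees of the relays other than hubs are at most some $\Delta$ that does not depend on $K$. We choose $K$ so large that $N\ge2\Delta$.

\smallskip
\noindent\textbf{Connectivity:}
The pairs $(x_i,c_i)$, $(s_i,t_i)$ and $(p_l,d_l)$ lie on $N$ edge disjoint paths from $S$ to $D$ that share no relay except $u$. Since $Q$ cuts the core, $H_e=N$ when $M=2$.

Deleting a core relay other than $u$ leaves at least $N-1$ of these paths. Deleting $u$ leaves $K-1$ edge disjoint paths through $u'$ and the links $r_l$, because $N-2k\ge K-1$. A mixed cut with at most $K-2$ links therefore needs two core relays and all $M-2$ further hubs. On the other hand, $u$, the further hubs and $Z$ form a mixed cut. Hence $\kappa_{M-1}=K-1$.

From now on we multiply all admissible functions by $N$, so that a relay has capacity $N$. By Lemma~\ref{lem:entropic}, \eqref{eq:target} holds if and only if some admissible $h$ satisfies
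\begin{equation}
h(\In(D)|A)\ge MN-2K\quad\text{for all } |A|\le K.\label{eq:scaled}
\end{equation}
We show that this happens if and only if the coding problem has a solution.

\smallskip
\noindent\textbf{Achievability:}
Take a solution. Use Lemma~\ref{lem:pad} to add $w_i$ and $x_i\oplus w_i$ for each $i$. Then add independent elements $w_i',s_i,p_l,r_l$ of value $1$. Call $w_i,w_i',r_l$ the \emph{keys}; there are $N$ of them. A link named after an element carries that element. The other named links carry
\begin{align*}
q_i&=(w_i,w_i'), & c_i&=(x_i\oplus w_i,\,w_i'),\\
t_i&=(s_i,w_i), & d_l&=(p_l,r_l).
\end{align*}
The link $t_i$ is determined by its feeding links, since $b_i$ determines $x_i$, and $x_i$ and $c_i$ determine $w_i$.

Each connector copies its named link. The $N$ links into $u$ carry the $N$ elements $x_i,s_i,p_l$, one each. Each further hub forwards $N$ new independent elements of value $1$, one per link. For $j\in[K-1]$, let $h_j$ be the function obtained when the $j$-th link of $Z$ carries all the keys and the rest of $Z$ carries nothing.

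Every link outside $Z$ has value at most $2$, and value at most $1$ given the keys. Each hub has load $N$ on both sides, every other relay has load at most $2\Delta\le N$, and $S$ and $D$ have load $MN$. So each $h_j$ is admissible, and so is their average $h$. The links into $D$ determine all the $MN$ independent elements, and therefore every link. Hence $h(\In(D)|A)=MN-h(A)$.

Suppose that $A$ contains $m$ links of $Z$, and put $\theta=m/(K-1)$. If $A$ contains the $j$-th link of $Z$, then $h_j(A)\le N+(K-m)$. Otherwise $h_j(A)\le2(K-m)$. Averaging over $j$ gives
\begin{align*}
h(A)&\le\theta N+(2-\theta)(K-m)\\
&=2K-(K-1)\theta(1-\theta)\ \le\ 2K ,
\end{align*}
which proves~\eqref{eq:scaled}.

\smallskip
\noindent\textbf{Outer Bound:}
Let an admissible $h$ satisfy~\eqref{eq:scaled}. The further hubs deliver at most $(M-2)N$, and $Q$ determines the other links into $D$. Thus
\begin{equation}
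h(Q|A)\ge2(N-K)\quad\text{for all } |A|\le K.\label{eq:Q}
\end{equation}
The links into $u$ and $u'$ determine $E_0$, so $h(E_0)\le2N$. With~\eqref{eq:Q}, this gives
\begin{equation}
h(A)\le2K\quad\text{for all } A\subseteq E_0,\ |A|\le K.\label{eq:leak}
\end{equation}

\emph{Step 1: Eve taps $Q$.} Lemma~\ref{lem:han} and~\eqref{eq:Q} give $(1-K/N)h(Q)\ge2(N-K)$, so $h(Q)=2N$. By~\eqref{eq:leak}, the equality case of Lemma~\ref{lem:han} applies. In particular,
\begin{equation}
h(c_i)=2,\qquad h(c_i,t_i)=4.\label{eq:two}
\end{equation}
The links leaving $u$ and $u'$ determine $Q$, and their values sum to at most $N$ at each hub. They are therefore independent, with $h(\Out(u))=h(\Out(u'))=N$. Since $Z$ determines $\Out(u')$ and $h(Z)\le N$, these two sets determine each other. So $h(Z)=N$, and $Z$ is independent of $\Out(u)$.

\emph{Step 2: Eve taps $Z$ and one more link.} Applying~\eqref{eq:leak} to $Z\cup\{e\}$ gives
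\begin{equation}
h(e|Z)\le2K-N=1\quad\text{for all } e\in E_0.\label{eq:one}
\end{equation}
The $N$ links leaving $u$ are independent of $Z$ and have total value $N$, so each has value exactly $1$. A coded element $y$ is determined by its parents, and hence by $x_{[k]}$. Thus $h(y)=h(y|Z)\le1$. Only the demands remain to be checked.

\emph{Step 3: $b_i$ determines $x_i$.} We have $h(Q|Z)\ge h(Q)-h(Z)=N$, so~\eqref{eq:one} is an equality for each of the $N$ links in $Q$. Hence $h(c_i|Z)=1=h(x_i|Z)$. As $x_i$ and $Z$ determine $c_i$, it follows that $c_i$ and $Z$ determine $x_i$. Next, by~\eqref{eq:two},
\[
4=h(c_i,t_i)\le h(c_i,b_i,s_i)\le 2+h(b_i)+1\le4 .
\]
So $h(b_i)=1$, and $(c_i,t_i)$ determines $b_i$ and $s_i$. Therefore
\[
h(x_i,b_i)+1\stackrel{(a)}{=}h(x_i,b_i,s_i|Z)\stackrel{(b)}{\le} h(c_i,t_i|Z)\stackrel{(c)}{\le}2 ,
\]
where $(a)$ holds because $x_{[k]}$, $s_i$ and $Z$ are independent; $(b)$ holds because $(c_i,t_i,Z)$ determines $x_i,b_i,s_i$; and $(c)$ follows from~\eqref{eq:one}. Thus $h(x_i,b_i)\le h(b_i)$. The restriction of $h$ to the messages and coded elements is a solution, and Lemma~\ref{lem:unicast} gives the undecidability.

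\smallskip
To remove parallel links, insert a relay in each of them. This does not change~\eqref{eq:entropic}: in one direction copy the link to both halves, and in the other keep only the second half. It does not change any $\kappa_a$ either, since an inserted relay in a mixed cut can be replaced by a relay at an end of the original link.
\end{proof}

\paragraph*{Example 3}
Apply the construction with $M=2$. The best rate in Theorem~\ref{thm:lower} is $1-1/K$, at $\lambda=1/K$, and Theorem~\ref{thm:upper} gives $1-1/(2K-1)$. If $k=1$ and $b_1$ has parent $x_1$, the upper bound is the capacity. If $k=2$, the only parent of $b_1$ is $x_2$, and the only parent of $b_2$ is $x_1$, then the capacity is strictly smaller. So neither bound is always tight below the threshold.

\section{Conclusions}\label{sec:concl}
For unit capacity networks with randomness at the source only, the single-beam capacity formula extends to any number of beams and any acyclic topology with $\kappa_{M-1}\ge K$. For $M\ge2$, lowering this connectivity by one link makes exact comparison with a rational rate undecidable. Our reduction lets $K$ grow with the instance, so it does not settle the problem for a fixed $K$. It also does not rule out algorithms that approximate $C$.

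\appendix
\section*{Proof of Lemma~\ref{lem:entropic}}
The admissible functions form a compact set, so the maximum in~\eqref{eq:entropic} exists. Call it $\rho$.

\noindent\textbf{Outer Bound:}
For a code of length $n$, the function $h(X)=H(T_X^n)/n$ is admissible. Indeed, $H(T_e^n)$ is at most the number of slots in which $e$ is active, and the relays are deterministic. For rate $R$ and $|A|\le K$, Fano's inequality gives
\begin{align*}
nR&\le I(W;T^n_{\In(D)})+o(n)\\
&\le I(W;T_A^n)+H(T^n_{\In(D)}|T_A^n)+o(n).
\end{align*}
A minimizing $A$ yields $R\le\rho+o(1)$.

\noindent\textbf{Achievability:}
Let $h$ attain $\rho>0$, and fix a small $\eta>0$. Choose random variables $(Y_e)_{e\in E}$ with $|H(Y_X)-h(X)|\le\eta$ for all $X$. Let $P$ be the law of $n$ independent copies. Let $\mathcal G$ be the set of sequences $y_E^n$ with
\[
\left|-\tfrac1n\log_2P(y_X^n)-h(X)\right|\le2\eta\quad\text{for all } X\subseteq E.
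\]
For large $n$ we have $P(\mathcal G)\ge1/2$. Let $P'$ be $P$ conditioned on $\mathcal G$.

\emph{Transmission.} Within $\mathcal G$, the sequence $y_e^n$ takes at most $2^{n(h(e)+2\eta)}$ values. For a relay $v$ and a given $y^n_{\In(v)}$, the sequence $y^n_{\Out(v)}$ takes at most $2^{4n\eta}$ values, because each has conditional probability at least $2^{-4n\eta}$. Let $J$ list its index for every relay. Then $J$ has at most $|V|\lceil4n\eta\rceil$ bits.

The source picks a sequence in $\mathcal G$, and each link $e$ carries $J$ and the index of $y_e^n$. Every relay can compute its outputs from its inputs, and $D$ recovers $y^n_{\In(D)}$ without error. Eve's view is a function of $(y_A^n,J)$.

The constraints on the loads $h(e)$ are degree constraints in the bipartite graph of transmitters and receivers. Their matrix is totally unimodular, so the load vector is a convex combination of valid sets of active links. One block therefore fits in a frame of $n(1+O(\eta))+O(1)$ slots, with constants depending only on $G$. To respect causality, we send $L$ independent blocks and let the $i$-th node in topological order send block $j$ in frame $i+j$. The resulting rate loss vanishes as $L$ grows, and the leakages of the blocks add.

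\emph{Secrecy.} On $\mathcal G$ we have $P(y^n_{\In(D)}|y_A^n)\le2^{-n(\rho-4\eta)}$. So, under $P'$, the probability of guessing $Y^n_{\In(D)}$ from $(Y_A^n,J)$ is at most
\[
p=2\cdot2^{|V|\lceil4n\eta\rceil}\,2^{-n(\rho-4\eta)}.
\]
We use the leftover hash lemma~\cite{dors}: if $X$ can be guessed from $X'$ with probability at most $p$, and $f$ is a random universal hash function to $\ell$ bits, then the expected variational distance between $(f(X),X')$ and a uniform string paired independently with $X'$ is at most $\frac12\sqrt{2^\ell p}$.

Take $\ell=\lfloor n(\rho-(4|V|+5)\eta)\rfloor$. There are finitely many sets $A$, so one fixed $f$ makes this distance exponentially small in $n$ for all of them.

Let $W$ be uniform on the values that $f(y^n_{\In(D)})$ takes on $\mathcal G$. These are all but an exponentially small fraction of the $\ell$-bit strings. The source draws its sequence from $P'$ conditioned on $f(Y^n_{\In(D)})=W$, so $D$ always decodes $W$. This changes only the marginal law of the hash value, and by an exponentially small distance. Hence $(W,Y_A^n,J)$ is exponentially close to a law under which $W$ is independent of $(Y_A^n,J)$. All alphabets have size $2^{O(n)}$, so $I(W;Y_A^n,J)\to0$. Letting $n\to\infty$, then $L\to\infty$, then $\eta\to0$ gives $C\ge\rho$.\hfill$\square$

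\section*{Proof of Lemma~\ref{lem:pad}}
Take $n$ independent copies of random variables whose entropies are within $\eta$ of $g$, and let $X$ correspond to $x$. By the source coding theorem, there is a function $\hat X$ of $X^n$ with $\lceil n(1+2\eta)\rceil$ bits and $H(X^n|\hat X)=o(n)$. Represent $w$ by an independent uniform string of the same length, and $x\oplus w$ by its bitwise sum with $\hat X$. Divide all entropies by $n$. A subsequential limit as $n\to\infty$, and then as $\eta\to0$, is the required extension.\hfill$\square$

\section*{Proof of Lemma~\ref{lem:unicast}}
Yashfe proved that no algorithm decides whether the rank function of a given finite matroid is almost entropic~\cite[Theorem 1 and the statement following it]{yashfe}. We reduce from this problem. The constructions follow~\cite{cg08,dz}, and we verify them for almost entropic functions. We use the following observation about solutions twice.

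\smallskip
$(*)$ \emph{Let $w$ be a message, $c$ a coded element, and $P\cup\{y\}$ a set independent of $w$. If $(c,P)$ determines $w$ and $(c,w)$ determines $y$, then $P$ determines $y$.}
\smallskip

Indeed, $g(c|P,y)\ge g(w|P,y)=1\ge g(c)$. So $c$ is independent of $(P,y)$, and $g(y|P)=g(y|P,c)=0$.

\emph{From a matroid to a coding problem.} Deleting loops, we may assume that the matroid is loopless and has rank $r\ge1$. To \emph{require $P$ to decode $x$} means to add a coded element $b$ with parents $P$ and the demand $(b,x)$. This can be satisfied exactly when $P$ determines $x$.

Introduce messages $x_{[r]}$, and for each matroid element $j$ a coded element $v_j$ with parents $x_{[r]}$. For each basis $B$, require $v_B$ to decode every message in $x_{[r]}$. For each independent set $I$ and each $j\notin I$ spanned by $I$, add a new message $w$ and a coded element $c$ with parents $v_j,w$. Require $(c,v_I)$ to decode $w$. Also choose a basis $B\ni j$, and require $(c,w,v_{B\setminus\{j\}})$ to decode every message in $x_{[r]}$.

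Suppose that the rank function is almost entropic. Let the $v_j$ be the matroid elements and let $x_{[r]}$ copy a basis. Taking $c=v_j\oplus w$ from Lemma~\ref{lem:pad} for each pair $(I,j)$ gives a solution.

Conversely, let $g$ be a solution. The basis requirements give $g(v_B)=r$, and so $g(v_I)=|I|$ for every independent $I$. For a pair $(I,j)$, the last requirement gives
\[
r=g(x_{[r]}|w)\le g(c|w)+r-1 .
\]
Hence $g(v_j|c,w)=g(v_j|w)-g(c|w)\le0$. By $(*)$, $v_I$ determines $v_j$. It follows that $g(v_X)$ is the rank of $X$ for every $X$, so the rank function is almost entropic.

\emph{Making the problem unicast.} Every message above has at least one demand. Suppose that $x$ has two, $(b,x)$ and $(b',x)$. Add a message $w$ and three coded elements: $c$ with parents $b,w$; $b''$ with parents $c,w$; and $f$ with parents $c,b'$. Replace the two demands by $(b'',x)$ and $(f,w)$.

A solution of the old problem extends by $c=x\oplus w$, $b''=x$ and $f=w$. In a solution of the new problem, $(b,w)$ determines $x$ and $w$ is independent of $(b,x)$, so $b$ determines $x$. By $(*)$ with $P=\{b'\}$, the element $b'$ also determines $x$. The two problems are thus equivalent.

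Each such step keeps every message demanded and lowers the number of demands minus the number of messages by one. The process therefore ends with an equivalent unicast problem.\hfill$\square$

\end{document}
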